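# Propensity score analysis with latent covariates beyond mean balance: Sharp bias bounds for the posterior mean under any latent distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent covariate $X$ is measured by items $W$, and $X_{WZA}$ is its posterior mean given $W$, observed covariates $Z$ and exposure $A$. Nguyen and Stuart proved that balancing $X_{WZA}$ balances the mean of $X$. We bound the imbalance that remains in the whole distribution of $X$. For exponential-family items with a continuous sufficient statistic, the bias in the average causal effect is at most a product of three factors: the curvature $F$ of the outcome regression, the curvature $L$ of the log odds of exposure, and the fourth power of the measurement error. With normal items of combined error variance $\sigma^2$ and one latent covariate, the largest bias over all latent distributions is $FL\sigma^4/\{2(1-L\sigma^2)\}$, up to a factor $1+O(L\sigma^2)$. It is finite exactly when $L\sigma^2<1$, and when $L\sigma^2>1$ no nonnegative weights keep it finite. We also determine its dependence on the number of latent covariates. For $K$ ordinal items, where exact matching can be impossible, an interpolated matching on $X_{WZA}$ has bias $O(K^{-2})$.

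## 1. Introduction

Propensity score (PS) adjustment removes confounding by making exposure groups alike in their covariates (Rosenbaum & Rubin, 1983). When a covariate $X$ is seen only through noisy items $W$, groups that are alike in $W$ still differ in $X$. If the items measure $X$ with error variance $\sigma^2$, the resulting bias is typically of order $\sigma^2$. This paper asks how much of that bias is removed by adjusting for the posterior mean of $X$.

### 1.1 The proxy variable approach: the posterior mean

Raykov (2012) proposed using a factor score in place of $X$. Nguyen and Stuart (2020) proposed instead $X_{WZA}=\mathrm E[X\mid W,Z,A]$, whose estimate they call the *inclusive factor score*. Their main theorem is that $X-X_{WZA}$ has mean zero given $(Z,X_{WZA},A)$. Under an added positivity assumption, weighting or matching on $(Z,X_{WZA})$ therefore balances the mean of $X$ and removes bias for outcomes linear in $X$.

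That theorem gives no control over nonlinear functions of $X$. Their simulations nevertheless showed near balance in four further moments, and little bias for nonlinear outcomes. They left open whether this is a general property of $X_{WZA}$.

### 1.2 Other approaches: exact weights and approximate balance

McCaffrey, Lockwood and Setodji (2013) and Lockwood and McCaffrey (2016) characterize the weighting and matching functions that remove all bias. Such functions need not exist. For logit exposure assignment and normal errors they do, and they are built on the sufficient statistic of Stefanski and Carroll (1987). Wen and Yan (2024) correct entropy balancing for additive measurement error and obtain double robustness, where either a logistic PS or a linear outcome model suffices.

Other work treats approximate balance. Bennett and Kallus (2019) choose weights by minimizing a worst-case imbalance under a latent variable model. Raykov, Luo, Strait and KhudaBukhsh (2026) bound the bias of factor score adjustment by a term of first order in the score error. Jung (2026) bounds the bias of a learned proxy by an observable discrepancy times an assumed stability constant. We know of no earlier sharp bound for adjustment on $X_{WZA}$ when the outcome and the log odds of exposure are both nonlinear.

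Section 2 sets up notation. Section 3 extends the Nguyen–Stuart theorem from the mean to the distribution. Section 4 finds the worst-case bias for normal items, and Section 5 treats ordinal items. Section 6 relates the results to exact adjustment, and Section 7 discusses their limits. Proofs are in the Appendix.

## 2. Setting, Notation and Assumptions

The exposure $A$ is binary, the potential outcomes $Y^{(0)},Y^{(1)}$ are integrable, and $Y=Y^{(A)}$. The target is the average causal effect (ACE), $\mathrm E[Y^{(1)}-Y^{(0)}]$. The latent covariate has finite variance and takes values in $\mathcal X=\mathbb R^d$, except in Section 5, where $\mathcal X$ is an interval.

As in Nguyen and Stuart (2020), we assume unconfoundedness, $A\perp Y^{(a)}\mid X,Z$, strong surrogacy, $W\perp(A,Y^{(a)})\mid X,Z$, and positivity given $(X,Z)$. The items have a positive density or mass function $p(w\mid x,z)$. Write

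$$M=X_{WZA},\qquad \ell(x,z)=\operatorname{logit}\mathrm P(A=1\mid x,z),\qquad f_a(x,z)=\mathrm E[Y^{(a)}\mid x,z].$$

We usually suppress $z$, and we write $\pi f$ for $\int f\,d\pi$.

The *curvature* $[f]$ of a function is the Lipschitz constant of its gradient in $x$, maximized over $z$. It is zero for affine functions, and

$$|f(x)-f(u)-\nabla f(u)'(x-u)|\le [f]\,|x-u|^2/2. \tag{1}$$

Let $F=\max([f_0],[f_1])$.

Let $\pi_{a,w}$ be the distribution of $X$ given $A=a$, $W=w$ and $Z$. A unit's own posterior is $\pi=\pi_{A,W}$, whose mean is $M$. A *matching rule* gives each unit a distribution $k$ over the item values of units with the same $Z$ in the other group. The posterior of the unit's matches is

$$\pi^\dagger=\int\pi_{1-A,v}\,k(dv),$$

and their mean outcome is $\pi^\dagger f_{1-A}$. The unit's own missing potential outcome has conditional mean $\pi f_{1-A}$. So the population matching contrast, $\mathrm E[(2A-1)(Y-\pi^\dagger f_{1-A})]$, differs from the ACE by

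$$\text{Bias}=\mathrm E\big[(1-2A)(\pi^\dagger f_{1-A}-\pi f_{1-A})\big]. \tag{2}$$

*Exact matching* takes $k$ to be the distribution of $W$ among units of the other group with the same $(Z,M)$. Put $e(Z,M)=\mathrm P(A=1\mid Z,M)$ and

$$Q=\frac{A}{e(Z,M)}+\frac{1-A}{1-e(Z,M)}.$$

The exact matching contrast equals $\mathrm E[AQY]-\mathrm E[(1-A)QY]$ whenever these expectations exist. Our results on exact matching are thus also results on PS weighting.

We measure imbalance in two ways:

$$\zeta=\sup_{[f]\le1}|\pi^\dagger f-\pi f|,\qquad J=\mathrm{KL}(\pi^\dagger\|\pi)+\mathrm{KL}(\pi\|\pi^\dagger).$$

The first is Zolotarev's distance of order two, and (2) gives $|\text{Bias}|\le F\,\mathrm E\zeta$. For distributions with finite variances, $\zeta$ is finite exactly when their means agree. The Nguyen–Stuart theorem therefore makes $\zeta$ finite, and our task is to find its size. The second measure is the symmetrized Kullback–Leibler divergence. By Pinsker's inequality, $\pi$ and $\pi^\dagger$ differ by at most $\sqrt J/2$ on every event.

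## 3. Theoretical Support for $X_{WZA}$ as a Proxy for Distributional Balance

Our first result does not assume a particular measurement model.

**Theorem 1.** *Let $\pi^\dagger$ be any distribution determined by $(W,Z,A)$. Suppose that, almost surely, $\pi$ and $\pi^\dagger$ have finite fourth moments and the same mean. Suppose also that $d\pi^\dagger/d\pi=e^y$, where $y$ is an affine function plus a function $h$ with $[h]\le L$. These functions may depend on $(W,Z,A)$, but $L$ is a constant. Let $\hat X\in\mathcal X$ be any function of $(W,Z,A)$.*

1. *Let $\nu$ have density $(e^y-1)/y$ with respect to $\pi$, read as $1$ where $y=0$. Let $\tilde f$ denote the residual of $f$ after projection on the affine functions in $L^2(\nu)$. If $[f]<\infty$, then*
$$\pi^\dagger f-\pi f=\int\tilde f\,\tilde h\,d\nu,\qquad J=\int\tilde h^2\,d\nu .$$

2. *We have $J\le L\zeta$, and for every $s>L$,*
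$$\mathrm E\zeta\le\frac{\mathrm E\big[(e^{s|X-\hat X|^2/4}-1)^2\big]}{s-L}.$$

3. *If $\mathrm E\exp(|X-\hat X|^2/\tau^2)\le2$ and $L\tau^2\le1$, then*
$$\mathrm E\zeta\le L\tau^4,\qquad \mathrm EJ\le L^2\tau^4 .$$

Here $\tau$ is the accuracy with which $X$ can be recovered by some estimator, which need not be $M$. Two distributions with equal means and spread $\tau$ can be at distance $\zeta$ of order $\tau^2$. The theorem gains a further factor $L\tau^2$, because equality of means cancels the linear part of the log density ratio as well as the linear part of $f$. No density or smoothness is required of the distribution of $X$.

Part 2 is in the spirit of the weighted Pinsker inequalities of Bolley and Villani (2005). The cancellation of linear terms under a mean constraint is the idea behind Csiszár's (1975) information projections.

To apply the theorem to exact matching, call the measurement model *canonical* if

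$$p(w\mid x,z)=c(w,z)\exp\{T(w,z)'x-\psi(x,z)\}$$

and $T$ has an everywhere positive density on $\mathbb R^d$ given $(X,Z)$. Normal-linear items with loadings of full column rank are canonical, including items with correlated errors or direct effects of $Z$. The model stays canonical if conditionally independent binary logit or Poisson log-linear items are added.

**Corollary 1.** *Suppose the measurement model is canonical.*

1. *Almost surely $0<e(Z,M)<1$, so exact matching and $Q$ are well defined.*
2. *If $[\ell]<\infty$, exact matching satisfies the hypotheses of Theorem 1 with $h=(1-2A)\ell$ and $L=[\ell]$.*
3. *$A\perp X\mid Z,M$ if and only if, for almost every $z$, $\ell(\cdot,z)$ agrees with an affine function almost surely given $Z=z$.*

Part 1 proves, for these models, the positivity that Nguyen and Stuart assume. Part 2 leads to a bias bound for nonlinear outcomes.

**Corollary 2.** *Suppose the measurement model is canonical, $F<\infty$, and $L=[\ell]$ and $\tau$ satisfy the conditions of Theorem 1(3). Then exact matching has*

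$$\text{Bias}=\mathrm E\int\tilde f_{1-A}\,\tilde\ell\,d\nu,\qquad |\text{Bias}|\le FL\tau^4 .$$

*If $d=1$ and $\ell,f_0,f_1$ are convex in $x$, the bias is nonnegative.*

The case $F=0$ is the linear-outcome result of Nguyen and Stuart. The case $L=0$ covers logit assignment. When neither holds, the bias has the product form familiar from doubly robust estimation, although no outcome model is used. The bound does not involve the slopes of $\ell$ or $f_a$, and it needs no lower bound on the PS.

## 4. Worst-Case Performance of $X_{WZA}$ When Measurement Errors Are Normal

Let $W\mid X,Z\sim\mathrm N(\lambda_0+\Lambda X+\lambda_zZ,\Sigma)$ and $\Omega=(\Lambda'\Sigma^{-1}\Lambda)^{-1}$. The maximum likelihood score

$$\hat X=\Omega\Lambda'\Sigma^{-1}(W-\lambda_0-\lambda_zZ)$$

is sufficient for $X$ given $Z$. It equals $X+U$, where $U\sim\mathrm N(0,\Omega)$ is independent of $(X,Z,A)$. Choose coordinates for $X$ in which $\Omega=\sigma^2I$.

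Let $B_d(\rho)$ be the supremum of $|\text{Bias}|/\sigma^2$ under exact matching. The supremum runs over all distributions of $(X,Z)$, all exposure models with $[\ell]\sigma^2\le\rho$, and all outcomes with $F\le1$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold.*

1. *For $0<\rho<1$,*
$$\frac{\rho}{2(1-\rho)}\le B_1(\rho)\le(1+C\rho)\,\frac{\rho}{2(1-\rho)} .$$

2. *For every $d$ and $0<\rho<1$,*
$$c\,\frac{d\min(1,d\rho)}{1-\rho}\le B_d(\rho)\le C\,\frac{d\min(1,d\rho)}{1-\rho}\Big(1+\log\frac1{1-\rho}\Big).$$

3. *$B_d(\rho)=\infty$ for $\rho\ge1$. If $\rho>1$, then for every number $N$ the class contains a model in which every nonnegative weighting function of $(W,Z,A)$, normalized within exposure groups, has bias greater than $N\sigma^2$.*

*The upper bounds also hold for $\mathrm E\zeta/\sigma^2$.*

For one latent covariate and small error, the worst-case bias is thus $\tfrac12FL\sigma^4$ to leading order. For $d$ latent covariates and $\rho\le1/2$, its order is $F\min(d^2L\sigma^4,d\sigma^2)$. Part 3 shows that some condition like $L\tau^2\le1$ is needed in Theorem 1. It also shows that no other nonnegative weights have a higher breakdown threshold.

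For comparison, take $X\mid A=a\sim\mathrm N(\beta a,1)$ and $Y^{(a)}=X$. Then

$$\mathrm E[X\mid W,A=a]=\frac{\hat X+\sigma^2\beta a}{1+\sigma^2},$$

so matching on all the items has bias $\beta\sigma^2/(1+\sigma^2)$, even though $F=L=0$. With $K$ equally informative independent items, $\sigma^2$ is proportional to $1/K$. Passing from the items to $X_{WZA}$ then reduces the order of the bias from $K^{-1}$ to $K^{-2}$.

Theorem 1(2) with $s=2L$ also gives an explicit bound. For $0<\rho=L\sigma^2<1/2$,

$$|\text{Bias}|\le\frac{F\sigma^2}{\rho}\big\{(1-2\rho)^{-d/2}-2(1-\rho)^{-d/2}+1\big\}. \tag{3}$$

Under probit assignment with slope $\beta_x$ we may take $L=|\beta_x|^2$, because $-1<(\log\Phi)''<0$. One design of Nguyen and Stuart has $\beta_x=0.294$ and ten items whose correlations with a unit-variance $X$ alternate between 0.4 and 0.6, so that $\sigma^2\approx0.266$. For these items and this slope, (3) is below $0.005F$ under every latent distribution.

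## 5. Performance of $X_{WZA}$ When the Items Are Ordinal

With ordinal items, $M$ takes finitely many values in each group given $Z$, and the two groups need not share any of them. Exact matching and $Q$ are then unavailable. Theorem 1 still applies if we interpolate between nearby response patterns.

Let $\mathcal X$ be a compact interval. Let $W_1,\dots,W_K\in\{0,\dots,R\}$ be independent given $(X,Z)$, with probabilities $p_k(r\mid x)$ that are twice continuously differentiable in $x$. Put $g_{kr}=\log\{p_k(r\mid\cdot)/p_k(r-1\mid\cdot)\}$. Assume there are positive constants $\underline p,\gamma,\Gamma$ such that, for all $k,r,x,z$,

$$p_k(r\mid x)\ge\underline p,\qquad \gamma\le g_{kr}'\le\Gamma,\qquad |g_{kr}''|\le\Gamma,\qquad |\ell'|\le\Gamma,\qquad[\ell]\le\Gamma. \tag{4}$$

Cumulative logit and probit items qualify if their parameters, including any effects of $Z$, lie in a compact set with positive loadings and distinct thresholds. The lower bound on $g'_{kr}$ then follows from strict log-concavity of the logistic and normal densities.

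Let $n=\lceil\Gamma/\gamma\rceil$, and call a unit *interior* if $n\le\sum_kW_k\le RK-n$. For an interior unit, choose patterns $v_{-n},\dots,v_n$ with $v_0=W$, each obtained from the previous one by raising one item by one category. Let $m_j$ be the mean of $\pi_{1-A,v_j}$.

*Interpolated matching* finds $j$ with $m_j\le M\le m_{j+1}$. It matches the unit to $v_j$ and $v_{j+1}$, in proportions that make the average of $m_j$ and $m_{j+1}$ equal to $M$. Units that are not interior are matched to their own pattern.

**Theorem 3.** *Under (4), interpolated matching is well defined. There are $c,C>0$, depending only on $\underline p,\gamma,\Gamma,R$ and $\mathcal X$, such that the following hold for every latent distribution.*

1. *A unit fails to be interior with probability at most $Ce^{-cK}$.*
2. *$\mathrm E[(\zeta+J)\,\mathbf 1_{\text{interior}}]\le CK^{-2}$.*
3. *$|\text{Bias}|\le CFK^{-2}+Ce^{-cK}\max_a\sup|f_a'|$.*

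The rule can also be written as a nonnegative weighting function. Given $Z$, each combination of pattern and exposure gets weight one, plus the probability mass matched to it divided by its own probability.

## 6. Connection to Known Results about Exact Adjustment

### 6.1 Logit exposure assignment

Suppose the items are canonical and $\ell$ is affine with slope $\beta_x$. In the notation of the proof of Corollary 1, $\kappa_1(t)$ equals $\kappa_0(t+\beta_x)$ plus a constant. Hence

$$M=\nabla\kappa_0(T+\beta_xA).$$

Provided $X$ given $Z$ is not confined to a hyperplane, $M$ is therefore a one-to-one function of $T+\beta_xA$ given $Z$. This is the sufficient statistic of Stefanski and Carroll (1987), and its balancing property is known.

For normal items, it follows that $Q$ is exactly the closed-form unbiased weight of McCaffrey et al. (2013), as extended to several items by Nguyen and Stuart. The latter found the two weights numerically close but not identical. Their version of $Q$ uses a logistic regression that is linear in $M$, which only approximates $e(Z,M)$.

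### 6.2 Probit exposure assignment

Let $d=1$, let the items be normal, and let $X$ have a positive density given $Z$. An unbiased weight $Q_1$ must satisfy

$$\mathrm E[Q_1\mid X=x,Z,A=1]=1/\mathrm P(A=1\mid x,Z).$$

The left side is a normal integral and extends to an entire function of $x$, as in Stefanski (1989). Under probit assignment with nonzero slope, $\Phi$ would then have no complex zeros. Since $\Phi$ is entire of order two, Hadamard's factorization theorem would make $\log\Phi$ a polynomial, which it is not.

So no unbiased weighting function exists in this common case. Theorem 2 still applies and gives bias $O(\sigma^4)$.

## 7. Discussion

Adjusting for the posterior mean does more than balance the mean of a latent covariate. For canonical items it removes all confounding that acts through the linear part of the log odds, whatever the outcome. What remains is an inner product of two nonlinear residuals. For normal items we have found its worst-case size and the threshold at which it becomes unbounded.

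These are population results, like the theorem they extend. They hold for every latent distribution, but $M$ must be computed under the true one, and we have not analyzed error from estimating $M$ or the PS. The examples that attain the constant and the threshold in Theorem 2 have weak overlap, so smaller bounds may hold under strong overlap. For $d\ge2$, a logarithmic gap remains as $\rho\to1$. For ordinal items we assume a bounded latent covariate and prove only an upper bound.

## Appendix

We use two standard facts repeatedly.

**(F1)** For distributions $\xi,\mu$ and a $\xi$-integrable function $g$, we have $\xi g\le\mathrm{KL}(\xi\|\mu)+\log\mu e^g$ (Boucheron, Lugosi & Massart, 2013, Chapter 4).

**(F2)** Suppose a measure $\mu$ on $\mathbb R^d$ is not carried by a hyperplane, and $\kappa(t)=\log\int e^{t'x}\mu(dx)$ is finite for all $t$. Then the distribution proportional to $e^{t'x}\mu(dx)$ has all moments, and its mean is $\nabla\kappa(t)$. The map $\nabla\kappa$ is a diffeomorphism from $\mathbb R^d$ onto the interior of the convex hull of the support of $\mu$ (Brown, 1986, Chapter 2 and Theorem 3.6).

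### Proof of Theorem 1

**(1)** The logarithmic mean is at most the arithmetic mean:

$$\frac{e^y-1}{y}\le\frac{1+e^y}{2}. \tag{5}$$

Hence $\nu\le(\pi+\pi^\dagger)/2$, and by (1) every function of finite curvature lies in $L^2(\nu)$.

By construction, $y\,d\nu=d\pi^\dagger-d\pi$. This signed measure integrates affine functions to zero, because the means agree. So $y$ is orthogonal to the affine functions in $L^2(\nu)$. As $y-h$ is affine, $y=\tilde h$. Therefore

$$\pi^\dagger f-\pi f=\int fy\,d\nu=\int\tilde f\,\tilde h\,d\nu .$$

Taking $f=y$ gives the formula for $J=\pi^\dagger y-\pi y$. This part holds for any two distributions meeting the hypotheses, whether or not $\pi$ is a posterior.

**(2)** Since $[y]\le L$, we have $J=\pi^\dagger y-\pi y\le L\zeta$. Put

$$S(x)=|x-\hat X|^2/2,\qquad N=\int S\,|e^y-1|\,d\pi<\infty .$$

Subtracting from $f$ its tangent at $\hat X$ and using (1) gives $\zeta\le N$. Thus $\int|y|\,|e^y-1|\,d\pi=J\le LN$, and so

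$$(s-L)N\le\int|e^y-1|\,(sS-|y|)\,d\pi .$$

For every $u\ge0$ we have $|e^y-1|(u-|y|)\le(e^{u/2}-1)^2$. This is trivial if $|y|\ge u$. Otherwise the left side is at most

$$(e^{|y|}-1)(e^{u-|y|}-1)=e^u+1-e^{|y|}-e^{u-|y|}\le e^u+1-2e^{u/2}.$$

Hence $(s-L)\zeta\le\pi\big[(e^{sS/2}-1)^2\big]$. Take expectations, recalling that $\pi$ is the distribution of $X$ given $(W,Z,A)$.

**(3)** Suppose $L>0$ and take $s=2L$. Put $G=|X-\hat X|^2/\tau^2$. Since $L\tau^2\le1$, convexity gives

$$e^{L\tau^2G/2}-1\le L\tau^2(e^{G/2}-1).$$

Also $(e^{G/2}-1)^2\le e^G-1$, which has expectation at most one. Part (2) now gives $\mathrm E\zeta\le L\tau^4$ and $\mathrm EJ\le L^2\tau^4$. If $L=0$, apply this with arbitrarily small positive $L$. ∎

### Proof of Corollary 1

Fix $z$, and let $\mu$ be the distribution of $X$ given $Z=z$. If $\mu$ is a point mass, all claims are immediate. Otherwise we may assume $\mu$ is not carried by a hyperplane, by working in the affine hull of its support. This replaces $T$ by a projection, which still has a positive density. Define

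$$\kappa_a(t)=\log\int e^{t'x-\psi(x)}\,\mathrm P(A=a\mid x)\,\mu(dx).$$

The joint density of $(W,A)$ is $c(w)e^{\kappa_a(T(w))}$, which is finite almost surely. In each group $T$ has a positive density, so $\kappa_a$ is finite Lebesgue almost everywhere. By convexity it is finite everywhere.

By (F2), all posterior moments are finite and $M=\nabla\kappa_A(T)$. Both $\nabla\kappa_0$ and $\nabla\kappa_1$ are diffeomorphisms onto the same set, the interior $\mathcal C$ of the convex hull of the support of $\mu$.

**(1)** In both groups, the distribution of $M$ is equivalent to Lebesgue measure on $\mathcal C$. Since $0<\mathrm P(A=1\mid z)<1$, Bayes' rule gives the claim.

**(2)** Given $M=m$ and $A=a$, the statistic $T$ equals $t_a=(\nabla\kappa_a)^{-1}(m)$. The distribution of $X$ is then proportional to $e^{t_a'x-\psi(x)}\mathrm P(A=a\mid x)\mu(dx)$ and has mean $m$. The log density ratio of group 1 to group 0 is $\ell(x)+(t_1-t_0)'x$ plus a constant.

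**(3)** If $\ell$ is $\mu$-almost surely affine, so is $y$. Then $J=\pi^\dagger y-\pi y=0$, so $\pi^\dagger=\pi$. Conversely, conditional independence gives $y=0$ $\mu$-almost surely, so $\ell$ is $\mu$-almost surely affine. ∎

### A lemma for one latent covariate

The following determinant argument is used for covariance inequalities by Bonnefont, Hillion and Saumard (2023).

**Lemma.** *Let $\nu$ be a finite measure on $\mathbb R$ with finite fourth moment, let $q(x)=x^2/2$, and let $f,h$ have finite curvature. Then*

$$\Big|\int\tilde f\tilde h\,d\nu\Big|\le[f][h]\int\tilde q^2\,d\nu .$$

*If $f$ and $h$ are convex, then $\int\tilde f\tilde h\,d\nu\ge0$.*

*Proof.* If $\nu$ is carried by one point, all residuals vanish. Otherwise let $G>0$ be the Gram determinant of $(1,x)$. Let $D_f$ be the determinant with rows $(1,x_i,f(x_i))$, $i=1,2,3$.

By the Schur complement formula, the matrix of inner products between $(1,x,f)$ and $(1,x,h)$ has determinant $G\int\tilde f\tilde h\,d\nu$. By Andréief's identity, the same determinant equals $\frac16\iiint D_fD_h\,d\nu^3$.

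The integrand is symmetric, so consider $x_1\le x_2\le x_3$. There $D_f\ge0$ whenever $f$ is convex, which proves the second claim. Applying this to the convex functions $[f]q\pm f$ gives $|D_f|\le[f]D_q$, and likewise for $h$. This proves the first claim. ∎

### Proof of Corollary 2

By Corollary 1 and Theorem 1(3), $\mathrm E\zeta\le L\tau^4$. So the expectation (2) exists and has absolute value at most $FL\tau^4$. Substituting Theorem 1(1) into (2), with $h=(1-2A)\ell$, gives the formula. The sign follows from the Lemma. ∎

### Proof of Theorem 2

Dividing $X$ by $\sigma$ multiplies all curvatures by $\sigma^2$. We may therefore take $\sigma=1$ and $[\ell]\le\rho$. Keep the notation $S(x)=|x-\hat X|^2/2$, so that $2S(X)$ is chi-squared with $d$ degrees of freedom. In steps (a) to (e), $0<\rho<1$.

**(a) Upper bound in every dimension.** With $\tau^2=3d$, Bernoulli's inequality gives

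$$\mathrm Ee^{|U|^2/\tau^2}=\Big(1-\frac2{3d}\Big)^{-d/2}\le\sqrt3 .$$

By Theorem 1(3), $\mathrm E\zeta\le9d^2\rho$ when $3d\rho\le1$.

For any $\rho<1$, put $s=(1+\rho)/2$ and $N'=\pi^\dagger S+\pi S$. Then $\zeta\le N'$ and $\mathrm{KL}(\pi^\dagger\|\pi)\le J\le\rho N'$. Applying (F1) to $sS$ gives

$$(s-\rho)N'\le s\,\pi S+\log\pi e^{sS}.$$

Now $\mathrm ES(X)=d/2$ and $\mathrm Ee^{sS(X)}=(1-s)^{-d/2}$. By Jensen's inequality,

$$\mathrm E\zeta\le\frac d{1-\rho}\Big(1+\log\frac2{1-\rho}\Big).$$

Using this when $3d\rho>1$ completes the upper bound in part 2.

**(b) Upper bound for $d=1$ and $\rho\le1/4$.** Put $V=|S-1/2|$ and $I=\int V^2d\nu<\infty$. Since $S-1/2$ differs from $q$ by an affine function, $\int\tilde q^2d\nu\le I$. Theorem 1(1) and the Lemma give

$$\zeta\le\rho I,\qquad J\le\rho^2I .$$

Write $\lambda=(e^y-1)/y$, so that $I=\pi(V^2\lambda)$ and $J=\pi(y^2\lambda)$. We bound $V^2\lambda$ in three cases.

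- If $y\le0$, then $\lambda\le1$, so $V^2\lambda\le V^2$.
- If $y>V/2$, then $V^2\lambda\le4y^2\lambda$.
- If $0<y\le V/2$, then $\lambda\le e^{V/2}$, and (5) gives $\lambda\le1+y\lambda/2$. Since $V^2y/2\le y^2/(4\rho)+\rho V^4/4$, we get $V^2\lambda\le V^2+y^2\lambda/(4\rho)+\rho V^4e^{V/2}/4$.

Integrating and using $J\le\rho^2I$,

$$\Big(1-4\rho^2-\frac\rho4\Big)I\le\pi V^2+\frac\rho4\,\pi(V^4e^{V/2}).$$

Here $V(X)=|U^2-1|/2$, so $\mathrm EV^2=1/2$ and $\mathrm E[V^4e^{V/2}]<\infty$. Also $4\rho^2+\rho/4\le5\rho/4\le5/16$. Hence $\mathrm EI\le(1+C\rho)/2$, and $\mathrm E\zeta\le(1+C\rho)\rho/2$.

**(c) Upper bound for $d=1$ and $\rho>1/4$.** Put $s=1-\rho$. It suffices to prove $\mathrm E\zeta\le27/s$. Applying (1) at $M$ gives $\zeta\le(\operatorname{var}\pi+\operatorname{var}\pi^\dagger)/2$, and $\mathrm E\operatorname{var}\pi\le\mathrm EU^2=1$. So it is enough to show

$$\mathrm E\operatorname{var}\pi^\dagger\le52/s .$$

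Condition on $(Z,A)$, and let $\mu$ now be the conditional distribution of $X$. We may assume it is not a point mass. By (F2), there is a distribution $\omega\propto e^{tx-sx^2/2}\mu(dx)$ with mean $M$. Up to an affine function, $\log(d\omega/d\pi^\dagger)$ equals $\rho x^2/2-(1-2A)\ell$, which is convex. Theorem 1(1) for the pair $(\pi^\dagger,\omega)$, together with the Lemma, gives $\operatorname{var}\pi^\dagger\le\operatorname{var}\omega$.

Let $\xi$ be any distribution with mean $M$ and finite variance. Expanding $\mathrm{KL}(\xi\|\omega)\ge0$ gives

$$\mathrm{KL}(\omega\|\mu)+\tfrac s2\operatorname{var}\omega\le\mathrm{KL}(\xi\|\mu)+\tfrac s2\operatorname{var}\xi .$$

Combine this with (F1), applied to $\omega$ and $g=-s(x-M)^2/4$, to obtain

$$\tfrac s4\operatorname{var}\omega\le\mathrm{KL}(\xi\|\mu)+\tfrac s2\operatorname{var}\xi+\log\int e^{-s(x-M)^2/4}\mu(dx). \tag{6}$$

To construct $\xi$, cut $\mathbb R$ into consecutive half-open cells $I_j$ of length $s^{-1/2}$. Let $p(u)$ be the $\mu$-mass of the cell containing $u$. Let $p_-(u)$ and $p_+(u)$ be the masses of that cell's intersections with $(-\infty,u]$ and $[u,\infty)$. Given the cell, each ratio $p_\pm(X)/p(X)$ is stochastically no smaller than a uniform variable on $(0,1)$. So these ratios are almost surely positive, and

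$$\mathrm E\log\{p(X)/p_\pm(X)\}\le1 .$$

The normalized restrictions of $\mu$ to the two intersections have means on either side of $u$. Hence some mixture $\xi_u$ of them has mean $u$. Its variance is at most $1/s$, and its density with respect to $\mu$ is at most $1/\min(p_-,p_+)\le p/(p_-p_+)$.

Let $\xi=\int\xi_u\,\pi(du)$. This has mean $M$ and variance at most $1/s+\operatorname{var}\pi$. By convexity of the divergence,

$$\mathrm{KL}(\xi\|\mu)\le\pi\log\frac{p}{p_-p_+}.$$

Put $H(u)=\int e^{-s(x-u)^2/8}\mu(dx)$. Since $(x-M)^2\ge(x-u)^2/2-(u-M)^2$, the last term of (6) is at most $\log H(u)+s(u-M)^2/4$ for every $u$. Using $\log(H/p)\le H/p$, we deduce

$$\tfrac s4\operatorname{var}\omega\le\pi\Big(\log\frac p{p_-}+\log\frac p{p_+}+\frac Hp\Big)+\frac12+\frac{3s}4\operatorname{var}\pi .$$

Finally,

$$\mathrm E\frac{H(X)}{p(X)}\le\sum_j\sum_k\mu(I_k)\,e^{-(|j-k|-1)_+^2/8}=\sum_{i\in\mathbb Z}e^{-(|i|-1)_+^2/8}\le3+2\sqrt{2\pi}<9 .$$

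So $\frac s4\mathrm E\operatorname{var}\omega\le13$, as required. Steps (b) and (c) prove the upper bound in part 1.

For the next two steps there is no $Z$, and we take $f_0=f_1=f$ and $\ell=\rho f+\text{constant}$. Then $J=\rho(1-2A)(\pi^\dagger f-\pi f)$, so

$$\text{Bias}=\frac{\mathrm EJ}\rho\ge\frac{\mathrm P(A=0)}\rho\,\mathrm E[J\mid A=0]. \tag{7}$$

**(d) The bound $B_d(\rho)\ge d\rho/\{2(1-\rho)\}$.** Take $f=|x|^2/2$ and $\mathrm P(A=1)=\varepsilon$. Let $X$ be uniform on $[-b,b]^d$ given $A=0$. Given $A=1$, let it have density proportional to $e^{\rho f}$ on the same cube.

All posteriors are product measures. For an unexposed unit, $J/\rho$ is a sum over coordinates of $(v^\dagger-v)/2$, where $v$ and $v^\dagger$ are the coordinate's variances under $\pi$ and $\pi^\dagger$. Each term is nonnegative, being that coordinate's symmetrized divergence divided by $\rho$.

In one coordinate, write $\hat X=bu+U$ with $u$ uniform on $(-1,1)$. Fix $(u,U)$ and let $b\to\infty$. The unit's posterior is $\mathrm N(\hat X,1)$ truncated to $[-b,b]$, so $M-\hat X\to0$ and $v\to1$.

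The matched posterior is $\mathrm N(\theta,1/(1-\rho))$ truncated to $[-b,b]$, for some $\theta$. Its mean is increasing in $\theta$, and equals $\hat X\pm1+o(1)$ at $\theta=\hat X\pm1$. Hence $|\theta-\hat X|\le1$ for large $b$, and $v^\dagger\to1/(1-\rho)$.

Fatou's lemma and (7) give

$$B_d(\rho)\ge(1-\varepsilon)\,\frac d2\Big(\frac1{1-\rho}-1\Big).$$

Letting $\varepsilon\to0$ proves the bound and completes part 1.

**(e) The bound $B_d(\rho)\ge cd\min(1,d\rho)$.** Put $r=\sqrt d/2000$ and $n=1000^d$. By a volume comparison, the ball of radius $\sqrt d$ about the origin contains points $x_1,\dots,x_n$ at mutual distances at least $2r$. Let $X$ be uniform on these points given $A=0$. Let $\pi_i$ be the posterior probability of $x_i$ for an unexposed unit.

Write $\varphi$ for the standard normal density on $\mathbb R^d$. Since $|w-x_i|^2\ge|w|^2/2-d$,

$$\mathrm E\big[\max_i\pi_i\mid A=0\big]=\frac1n\int\max_i\varphi(w-x_i)\,dw\le\frac{(2e)^{d/2}}n .$$

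Let $\mathcal S$ be the set of sign vectors $(\operatorname{sgn}g(x_i))_i$ of affine functions $g$, with $\operatorname{sgn}0=1$. Half-spaces have VC dimension $d+1$, so Sauer's lemma gives $|\mathcal S|\le(n+1)^{d+1}$. For independent random signs $\epsilon_i$, the sub-Gaussian maximal inequality (Boucheron et al., 2013, Section 2.5) gives

$$\mathrm E_\epsilon\max_{s\in\mathcal S}\sum_i\pi_i\epsilon_is_i\le\Big(2\log|\mathcal S|\sum_i\pi_i^2\Big)^{1/2}.$$

We have $\sum_i\pi_i^2\le\max_i\pi_i$ and $\log(n+1)\le7d$. By Jensen's inequality, the average of the right side over unexposed units is at most $\{14d(d+1)(0.0024)^d\}^{1/2}<1/2$. We can therefore fix signs such that

$$\mathrm E\Big[\min_{s\in\mathcal S}\sum_i\pi_i\mathbf 1(s_i\ne\epsilon_i)\ \Big|\ A=0\Big]\ge\frac14. \tag{8}$$

Define

$$f(x)=\frac{r^2}8\sum_i\epsilon_i\Big(1-\frac{|x-x_i|^2}{r^2}\Big)_+^2 .$$

The summands are nonzero on disjoint open balls. The gradient of $f$ is continuous, and inside each ball the Hessian has norm at most one. So $[f]\le1$, and $f(x_i)=\epsilon_ir^2/8$. Let $\mathrm P(A=1)=1/2$, and let $\mathrm P(X=x_i\mid A=1)\propto e^{\rho f(x_i)}$.

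For an unexposed unit, $y(x_i)=\eta\epsilon_i-g(x_i)$, where $\eta=\rho r^2/8$ and $g$ is affine. Wherever $\operatorname{sgn}g(x_i)\ne\epsilon_i$, we have $|y|\ge\eta$ and hence $y(e^y-1)\ge\eta(1-e^{-\eta})$. Elsewhere $y(e^y-1)\ge0$. Since $J=\pi[y(e^y-1)]$, (7) and (8) give

$$\text{Bias}\ge\frac{r^2}{64}\big(1-e^{-\rho r^2/8}\big)\ge cd\min(1,d\rho).$$

The lower bound in part 2 follows from this when $\rho\le1/2$, and from (d) when $\rho>1/2$.

**(f) The threshold.** The function $B_d$ is nondecreasing, so (d) gives $B_d(\rho)=\infty$ for $\rho\ge1$.

Now let $\rho>1$. Let $X$ be uniform on the points $-b,0,b$ of the first coordinate axis. Take $\ell=\rho(|x|^2-b^2)/2$, $f_1=|x|^2/2$ and $f_0=0$. The ACE is $b^2/3$.

The PS equals $1/2$ at $\pm b$ and is at most $e^{-\rho b^2/2}$ at $0$. For every exposed unit, the posterior odds of $\{\pm b\}$ against $0$ are thus at least

$$\cosh(b\hat X_1)\,e^{(\rho-1)b^2/2}\ge e^{(\rho-1)b^2/2}.$$

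So, for every $W$,

$$\mathrm E[Y\mid W,A=1]\ge\frac{b^2}2\big(1-e^{-(\rho-1)b^2/2}\big).$$

Every nonnegative weighted average over the exposed obeys the same bound. Its bias is therefore at least $b^2/6-o(1)$ as $b\to\infty$, uniformly in the weights. ∎

### Proof of Theorem 3

**The rule is well defined.** An interior pattern can be raised $n$ times and lowered $n$ times, so the patterns $v_j$ exist. We have

$$\log\frac{d\pi_{1-A,v_j}}{d\pi}=(1-2A)\ell+\phi_j+\text{constant},$$

where $\phi_0=0$ and each difference $\phi_{j+1}-\phi_j$ is one of the functions $g_{kr}$. Since $n\gamma\ge\Gamma$, this log ratio is nondecreasing in $x$ for $j=n$ and nonincreasing for $j=-n$. A nondecreasing density ratio cannot lower a mean. Hence $m_{-n}\le M\le m_n$ and $m_j\le m_{j+1}$, so the required index exists.

**(1)** Let $\overline W$ be the item average and $\bar m(x)=\mathrm E[\overline W\mid x]$. Hoeffding's inequality gives

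$$\mathrm P\big(|\overline W-\bar m(X)|\ge t\mid X,Z\big)\le2e^{-2Kt^2/R^2}. \tag{9}$$

By (4), $\underline p\le\bar m\le R-\underline p$. If $K\ge2n/\underline p$, a unit that is not interior has $|\overline W-\bar m(X)|\ge\underline p/2$, and (9) gives the claim. Smaller $K$ are covered by enlarging $C$.

**(2)** For an interior unit, $\pi^\dagger$ has mean $M$, and

$$y=(1-2A)\ell+\phi_j+\log(c_0+c_1e^{g}).$$

Here $g=\phi_{j+1}-\phi_j$, and $c_0,c_1\ge0$ do not depend on $x$. The second derivative of the last term is $\alpha g''+\alpha(1-\alpha)g'^2$, where $\alpha=c_1e^g/(c_0+c_1e^g)\in[0,1]$. Thus

$$[y]\le L:=(n+2)\Gamma+\Gamma^2/4,$$

which does not depend on $K$.

The score $\partial_x\log p_k(r\mid x)$ increases by at least $\gamma$ from each category to the next. Therefore

$$\frac d{dx}\mathrm E[W_k\mid x]=\operatorname{cov}\big(W_k,\partial_x\log p_k(W_k\mid x)\mid x\big)\ge\gamma\operatorname{var}(W_k\mid x)\ge\gamma\underline p^2=:\delta .$$

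Let $\hat X$ be the point of $\mathcal X$ at which $\bar m$ is closest to $\overline W$. Then $|\hat X-X|\le|\overline W-\bar m(X)|/\delta$. By (9),

$$\mathrm P(|\hat X-X|^2>u)\le2e^{-3u/\tau^2},\qquad\text{where }\tau^2=\frac{3R^2}{2K\delta^2}.$$

Integrating this tail bound gives $\mathrm E\exp(|\hat X-X|^2/\tau^2)\le2$.

Apply Theorem 1(3), replacing $\pi^\dagger$ by $\pi$ for units that are not interior. When $L\tau^2\le1$, this gives

$$\mathrm E[(\zeta+J)\mathbf 1_{\text{interior}}]\le(L+L^2)\tau^4\le CK^{-2}.$$

The remaining values of $K$ are bounded by a constant. For them, use $\zeta\le(\operatorname{diam}\mathcal X)^2$ and $J\le L\zeta$ on interior units.

**(3)** By (2) above, interior units contribute at most $CFK^{-2}$ to the absolute bias. For any other unit, $|\pi^\dagger f_a-\pi f_a|\le\operatorname{diam}\mathcal X\cdot\sup|f_a'|$, and part (1) bounds the probability of such units. ∎
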